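\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsthm,mathtools,mathrsfs,esint}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\PP}{\mathscr{P}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\act}{\mathfrak{a}}
\newcommand{\Se}{\mathcal{S}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\lsw}{\ell_{SW}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{Step #1$^\circ$.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
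\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Uniqueness and structure of geodesics in the sliced Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Any two measures in $\PP(\R^d)$ are joined by a curve of minimal sliced Wasserstein (SW) length. These geodesics were obtained by Park and Slep\v{c}ev through compactness, and little is known about them beyond their existence. We prove that the geodesic is unique, and depends continuously on its endpoints, as soon as one endpoint has no atoms. The corresponding statement is false in the Wasserstein space. For arbitrary endpoints, every proper subarc of a geodesic is the only geodesic between its ends. Both facts follow from a non-crossing theorem for the projected trajectories. Under a bound on the sliced Fisher information of the endpoints we obtain a logarithmic stability estimate, in the sliced Kolmogorov distance, whose constant does not depend on the dimension. We also show that the sliced entropy is convex along every geodesic and that its gradient flow is the heat flow. Finally, for $d\ge2$, the SW length equals $W/\sqrt d$ only for homothetic measures or measures on parallel lines; geodesics between generic uniform $n$-point measures, $n\geq 2$, have no atoms at intermediate times; and a geodesic can leave a ball containing the supports of both endpoints. The last result answers a question of Park and Slep\v{c}ev.
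\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\subsection*{Notation}
\begin{itemize}
\item[] $\PP(\R^d)$ -- probability measures with finite second moment; $W$ -- the $2$-Wasserstein distance
\item[] $\hat\mu^\theta$ -- the slice of $\mu$ in direction $\theta$, i.e.\ its image under $x\mapsto\theta\cdot x$
\item[] $\fint\cdots d\theta$ -- the average over $\Sph$
\item[] $SW$, $\lsw$ -- the sliced Wasserstein distance and its length metric; see \eqref{def:SW} and \eqref{def:lsw}
\item[] $\A$, $\act$ -- the action of a curve in $(\PP(\R^d),SW)$ and in $(\PP(\R),W)$; see \eqref{def:A}
\item[] $G_\eps\mu=\mu*N(0,\eps^2\mathrm{Id})$ -- Gaussian smoothing; $H_s=G_{\sqrt{2s}}$ -- the heat semigroup
\item[] $Z$ -- a standard real Gaussian variable, independent of all other random variables
\item[] $d_K$, $\Fi$ -- the Kolmogorov distance and the sliced Fisher information; see \eqref{def:fisher}
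\item[] $\Se$ -- the sliced entropy; see \eqref{def:S}
\end{itemize}

\section{Introduction}

The sliced Wasserstein distance of Rabin, Peyr\'e, Delon, and Bernot~\cite{RPDB} is the quadratic mean, over all directions, of the one-dimensional Wasserstein distances between two projected measures. It is a common substitute for the Wasserstein distance in imaging, statistics, and machine learning. The Wasserstein distance, however, also provides a canonical way to deform one measure into another. By the theorems of Brenier~\cite{Bre91} and McCann~\cite{McC97}, an absolutely continuous measure is joined to any other measure by exactly one geodesic. Along it particles do not collide and the entropy is convex. Much of the theory of optimal transport rests on these facts.

The obvious sliced analogue is to interpolate each projection and invert the Radon transform, but this does not in general produce positive measures. Park and Slep\v{c}ev~\cite{PS} showed that $SW$ is not a length metric, introduced the induced length metric $\lsw$, and proved that length minimizing curves exist. Their proof is by compactness. It does not tell whether the interpolation is well defined, whether it is stable, or what it looks like. The classical tools are not available either, since a curve of finite SW length need not be generated by any motion of particles in $\R^d$~\cite[Remark 3.10]{PS}.

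Here we develop a counterpart of the Brenier--McCann theory for $\lsw$. Our main result, Theorem~\ref{thm:unique}, is that \emph{the geodesic between two measures is unique whenever one of them has no atoms}. No density, and no condition on the dimension of the support, is required. In this respect the SW space behaves better than the Wasserstein space, where the uniform measures on two orthogonal segments are joined by infinitely many geodesics. We also obtain stability estimates and convexity of an entropy, and we settle the question on supports of geodesics raised in~\cite[Remark 4.7]{PS}.

\subsection{Setting}
Throughout, $d\geq2$. For $\mu,\nu\in\PP(\R^d)$ let
\begin{equation}\label{def:SW}
SW^2(\mu,\nu)=\fint W^2(\hat\mu^\theta,\hat\nu^\theta)\,d\theta .
\end{equation}
The metrics $SW$ and $W$ generate the same topology~\cite{BayGuo}. By a \emph{curve} we mean a continuous map $\mu=(\mu_t)_{t\in[0,1]}$ into $\PP(\R^d)$. Its action is
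\begin{equation}\label{def:A}
\A(\mu)=\int_0^1|\mu'|_{SW}^2(t)\,dt,
\end{equation}
where $|\mu'|_{SW}$ is the metric derivative, and $\A(\mu)=\infty$ if $\mu$ is not absolutely continuous. The action $\act(\rho)$ of a curve in $(\PP(\R),W)$ is defined in the same way. The length metric is given by
\begin{equation}\label{def:lsw}
\lsw^2(\alpha,\beta)=\min\{\A(\mu):\ \mu_0=\alpha,\ \mu_1=\beta\}.
\end{equation}
The minimum is attained~\cite[Proposition 4.5]{PS}, and we call the minimizers \emph{geodesics}. They are the curves of minimal length, parametrized with constant speed, so $\lsw(\mu_s,\mu_t)=|t-s|\,\lsw(\mu_0,\mu_1)$. We have
\begin{equation}\label{eq:sandwich}
SW\le\lsw\le W/\sqrt d,
\end{equation}
hence $\lsw$ also generates the topology of $W$. We write $a\lesssim_K b$ if $a\le Cb$ with $C$ depending only on $K$. In particular, such constants do not depend on $d$.

\subsection{Summary of results}
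All our results go back to one observation. Gaussian convolution commutes with projection, so it is an admissible variation of a geodesic. Convolving at scale $\eps$ costs $O(\eps^2)$ in action, while it saves the kinetic energy of all oscillations of the projected velocities below that scale.
\smallskip

\emph{Non-crossing of projected trajectories.} In Section~\ref{sec:crossing} we show that for almost every $\theta$, the slice of a geodesic has only one representation by particles on the line with minimal kinetic energy, namely the monotone one. Moreover, the position of a particle at any intermediate time determines its whole path (Theorem~\ref{thm:nocross}). This holds for arbitrary endpoints, although the slices are in general not Wasserstein geodesics.
\smallskip

\emph{Uniqueness and stability.} Theorem~\ref{thm:unique} states that two geodesics with the same endpoints coincide if one endpoint has no atoms, or if they agree at one intermediate time. Unique geodesics depend continuously on their endpoints (Corollary~\ref{cor:cont}). If the endpoints of a geodesic $\mu$ have finite sliced Fisher information, and those of a geodesic $\nu$ are within $\lsw$-distance $\delta\le\frac12$ of them, Theorem~\ref{thm:quant} gives
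\[
\fint\sup_{t}d_K(\hat\mu_t^\theta,\hat\nu_t^\theta)\,d\theta\le\frac{C}{\log^2(1/\delta)},
\]
where $C$ depends only on bounds for the Fisher informations and for the length of $\mu$. We do not settle uniqueness when both endpoints have atoms.
\smallskip

\emph{Entropy and the heat flow.} Let $\Se(\mu)$ be the average of the entropies of the slices of $\mu$. Theorem~\ref{thm:entropy} shows that $t\mapsto e^{-\Se(\mu_t)}$ is concave along every geodesic, exactly as on the real line. It also shows that the heat flow satisfies the evolution variational inequality (EVI) for $\Se$ in $(\PP(\R^d),\lsw)$. Thus the theory of gradient flows in metric spaces does apply to $\Se$, whereas it is unsuited to general potential energies~\cite[Section 7]{PS}.
\smallskip

\emph{Comparisons with Wasserstein geodesics.} In $W_\infty$-small neighborhoods of a finitely supported measure, the $\lsw$-distance to that measure is close to $W/\sqrt d$~\cite[Theorem 5.5]{PS}. Section~\ref{sec:compare} shows that the geodesics are nevertheless of a different kind. Equality $\lsw=W/\sqrt d$ holds only for homothetic measures and for measures on parallel lines (Theorem~\ref{thm:rigid}). Between generic uniform measures on $n\ge2$ points, all atoms dissolve instantly (Corollary~\ref{cor:clouds}). Finally, there are smooth densities supported in the unit ball whose geodesic leaves the ball (Theorem~\ref{thm:ball}).

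\subsection{Related works}
Bonnotte~\cite{Bon13} and Bayraktar and Guo~\cite{BayGuo} established the basic metric and topological properties of $SW$. Sharp H\"older comparisons with Wasserstein distances were obtained more recently; see~\cite{CFMW,Zig}. That $SW$ is not a geodesic metric was shown independently in~\cite{PS} and by Kitagawa and Takatsu~\cite{KT}. Hopper~\cite{Hop} constructed explicit curves whose slices are all Wasserstein geodesics, and deduced that $\lsw$ and $W$ are not bi-Lipschitz equivalent for $d\ge3$. For such special pairs $\lsw=SW$, and uniqueness is inherited from the line. We are not aware of an earlier uniqueness result for pairs with $\lsw>SW$. Cozzi and Santambrogio~\cite{CS} study convexity of $SW^2$ along Wasserstein geodesics, which is a different question. Minimizing movements in the SW metric were proposed by Bonet, Courty, Septier, and Drumetz~\cite{Bonet}.

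Our methods have several sources. Obtaining Sobolev-type bounds by comparing a minimizer of a convex action with its translates goes back to Brenier's work on generalized incompressible flows~\cite{Bre99}; see also~\cite{San18}. Lavenant~\cite{Lav} and Baradat and Monsaingeon~\cite{BM} used heat flow variations to prove convexity of the entropy in that problem. The passage from a bound on the velocity to uniqueness of trajectories is in the spirit of DiPerna and Lions~\cite{DL} and Ambrosio~\cite{Amb}. In our setting the densities need not exist, and we replace the commutator lemma by an average over scales based on an identity of de Bruijn type~\cite{Stam}. Lifts of curves of measures to path space are due to~\cite[Chapter 8]{AGS} and Lisini~\cite{Lis}.

The heat equation was identified as a Wasserstein gradient flow in~\cite{JKO}. That an EVI flow forces geodesic convexity is a theorem of Daneri and Savar\'e~\cite{DS}, with a dimensional version by Erbar, Kuwada, and Sturm~\cite{EKS}. Its use for induced length metrics is developed by Muratori and Savar\'e~\cite{MS} and by Chaintron and Lacker~\cite{CL}. Section~\ref{sec:entropy} is an instance of this principle, for which we give a direct proof.

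\section{Basic properties of the sliced action}\label{sec:basic}

In this section we express the action through stochastic processes on the line, and record three elementary facts for later use.

A \emph{lift} of a curve $\rho$ in $\PP(\R)$ is a measurable process $(X_t)_{t\in[0,1]}$ with paths in $H^1(0,1)$, such that $X_t$ has law $\rho_t$ for every $t$ and the energy $\Ex\int_0^1\dot X_t^2\,dt$ is finite. The lift is \emph{optimal} if its energy equals $\act(\rho)$. The \emph{mixture} of two processes is defined on the disjoint union of their probability spaces, with weights $\frac12,\frac12$ unless stated otherwise.

We use the following part of~\cite[Theorem 8.3.1]{AGS}:
\begin{equation}\label{eq:BB}
\partial_t\rho+\partial_r(v\rho)=0\quad\Longrightarrow\quad\act(\rho)\le\int_0^1\!\!\int v^2\,d\rho_t\,dt .
\end{equation}

\begin{lemma}[Lifts]\label{lem:lifts}
Let $\rho$ be a curve in $\PP(\R)$.
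\begin{enumerate}
\item If $\act(\rho)<\infty$, there is an optimal lift $Q$, defined on $(0,1)$ with the Lebesgue measure, such that each $Q_t$ agrees a.e.\ with the quantile function of $\rho_t$. We call it the quantile lift.
\item Every lift $X$ satisfies
\begin{equation}\label{eq:lift}
\act(\rho)+\int_0^1\Ex\Var(\dot X_t\mid X_t)\,dt\le\Ex\int_0^1\dot X_t^2\,dt .
\end{equation}
\item There is a Borel function $v$, depending only on $\rho$, such that every optimal lift satisfies $\dot X_t=v(t,X_t)$ almost surely, for a.e.\ $t$.
\item Every curve $\mu$ in $\PP(\R^d)$ satisfies $\A(\mu)=\fint\act(\hat\mu^\theta)\,d\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Quantile functions embed $(\PP(\R),W)$ isometrically in $L^2(0,1)$. So (i) follows from the identification $H^1_t(L^2_u)=L^2_u(H^1_t)$.

The field $v(t,r)=\Ex[\dot X_t\mid X_t=r]$ solves the continuity equation for $\rho$, and \eqref{eq:BB} gives (ii).

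For an optimal lift the variance in \eqref{eq:lift} vanishes, so $\dot X_t$ is a function of $(t,X_t)$. The mixture of $X$ and $Q$ is again optimal, so the same function serves for both. This proves (iii).

The action of a continuous curve in a metric space is the increasing limit of the dyadic sums $2^k\sum_i\operatorname{dist}^2(\mu_{i2^{-k}},\mu_{(i+1)2^{-k}})$. Hence (iv) follows by monotone convergence.
\end{proof}

In the same way, the quantile functions $Q_t(\theta,u)$ of all slices embed the SW space isometrically in $L^2(\Sph\times(0,1))$, and $\A(\mu)=\int_0^1\|\dot Q_t\|^2dt$. In particular the quantile lifts can be chosen jointly measurable in $(t,\theta,u)$. This gives the measurability in $\theta$ of the quantities below.

\begin{lemma}[Convexity]\label{lem:convex}
The action $\A$ is convex, and $\lsw^2$ is jointly convex, with respect to linear interpolation of measures.
\end{lemma}

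\begin{proof}
The mixture of optimal lifts of $\hat\mu^\theta$ and $\hat\nu^\theta$ with weights $1-\lambda,\lambda$ is a lift of the slice of $(1-\lambda)\mu+\lambda\nu$. Its energy is $(1-\lambda)\act(\hat\mu^\theta)+\lambda\act(\hat\nu^\theta)$. Now use Lemma~\ref{lem:lifts}(ii), (iv) and \eqref{def:lsw}.
\end{proof}

\begin{lemma}[Atoms of slices]\label{lem:atoms}
Let $\alpha\in\PP(\R^d)$. For a.e.\ $\theta$, the map $x\mapsto\theta\cdot x$ is a mass preserving bijection from the atoms of $\alpha$ to the atoms of $\hat\alpha^\theta$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\alpha\otimes\alpha(\{x\ne y,\ \theta\cdot x=\theta\cdot y\})=0$ for a.e.\ $\theta$. For such $\theta$, the restriction of $\alpha$ to any hyperplane orthogonal to $\theta$ is zero or a single atom.
\end{proof}

\begin{lemma}[Translations and second moments]\label{lem:moments}
Let $\mu$ be a geodesic. For $w_0,w_1\in\R^d$, translating $\mu_t$ by $(1-t)w_0+tw_1$ gives a geodesic. Moreover, $M(t)=\int|x|^2d\mu_t$ satisfies
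\begin{equation}\label{eq:moment}
M(t)=(1-t)M(0)+tM(1)-t(1-t)\,d\,\lsw^2(\mu_0,\mu_1).
\end{equation}
\end{lemma}

\begin{proof}
The translation adds $\theta\cdot(w_1-w_0)$ to $\dot Q_t$. It therefore changes the action of every curve by an amount that depends only on the endpoints.

For $\chi\in C_c^\infty(0,1)$ and small $s$, dilating $\mu_t$ by $1+s\chi(t)$ multiplies $Q_t$ by the same factor. Minimality at $s=0$ gives $\int\chi'\langle Q_t,\dot Q_t\rangle+\chi\|\dot Q_t\|^2\,dt=0$. Thus $\frac{d^2}{dt^2}\|Q_t\|^2=2\|\dot Q_t\|^2=2\lsw^2(\mu_0,\mu_1)$, and $\|Q_t\|^2=M(t)/d$.
\end{proof}

\section{Non-crossing of projected trajectories}\label{sec:crossing}

A curve on the line can have many optimal lifts. For instance, two equal atoms that meet may either cross or bounce. In this section we prove that this does not happen in almost any slice of a geodesic. Section~\ref{ssec:smooth} derives a regularity estimate for the projected velocities from minimality, and Section~\ref{ssec:info} converts it into a statement about trajectories.

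\subsection{Gaussian variations}\label{ssec:smooth}
For a curve $\mu$ and a function $\eps:[0,1]\to[0,\infty)$, let $G_\eps\mu$ be the curve $t\mapsto G_{\eps(t)}\mu_t$.

\begin{lemma}[Action of a smoothed curve]\label{lem:smooth}
Let $\A(\mu)<\infty$ and let $\eps\ge0$ be Lipschitz. For a.e.\ $\theta$ let $X^\theta$ be an optimal lift of $\hat\mu^\theta$, and set $Y^\theta_t=X^\theta_t+\eps(t)Z$. Then
\begin{equation}\label{eq:smooth}
\A(G_\eps\mu)+\fint\!\int_0^1\Ex\Var(\dot Y^\theta_t\mid Y^\theta_t)\,dt\,d\theta\le\A(\mu)+\int_0^1\eps'(t)^2\,dt .
\end{equation}
In particular, for constant $\eps$ the map $G_\eps$ is $1$-Lipschitz with respect to $\lsw$.
\end{lemma}

\begin{proof}
Every slice of $N(0,\eps^2\mathrm{Id})$ is $N(0,\eps^2)$, so $Y^\theta$ is a lift of the slice of $G_\eps\mu$. By independence its energy is $\act(\hat\mu^\theta)+\int\eps'^2$. Apply \eqref{eq:lift} and average over $\theta$.
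\end{proof}

\begin{corollary}[Regularity of the projected velocities]\label{cor:reg}
Let $\mu$ be a geodesic, $0<\tau<\frac12$, and $\eps>0$. The quantity
\[
m_\theta(\tau,\eps)=\int_\tau^{1-\tau}\Ex\Var(\dot X^\theta_t\mid X^\theta_t+\eps Z)\,dt
\]
does not depend on the choice of the optimal lift $X^\theta$, and
\begin{equation}\label{eq:reg}
\fint m_\theta(\tau,\eps)\,d\theta\le\frac{2\eps^2}{\tau}.
\end{equation}
\end{corollary}

\begin{proof}
Independence of the lift follows from Lemma~\ref{lem:lifts}(iii). Apply \eqref{eq:smooth} to the function $t\mapsto\eps\min\{t/\tau,1,(1-t)/\tau\}$. The smoothed curve has the same endpoints as $\mu$, so its action is at least $\A(\mu)$.
\end{proof}

If the slices have smooth positive densities and smooth velocities $v$, then formally $m_\theta/\eps^2$ tends to $\iint|\partial_rv|^2d\hat\mu^\theta_t\,dt$. Thus \eqref{eq:reg} is a Sobolev estimate, in a form which remains meaningful for singular measures.

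\subsection{Conservation of information along trajectories}\label{ssec:info}
Let $X$ be a lift of a curve in $\PP(\R)$, and let $f$ be a square integrable random variable on the same probability space. We think of $f$ as a label carried by the particles, and measure how well it can be read from a noisy observation of the position. For constant $\eps>0$ let $Y_t=X_t+\eps Z$, let $\gamma_\eps$ be the density of $\eps Z$, and set
\begin{equation}\label{def:pq}
\begin{aligned}
p(t,r)&=\Ex[\gamma_\eps(r-X_t)], & j(t,r)&=\Ex[\dot X_t\gamma_\eps(r-X_t)],\\
q(t,r)&=\Ex[f\gamma_\eps(r-X_t)], & h(t,r)&=q/p=\Ex[f\mid Y_t=r].
\end{aligned}
\end{equation}
Define
\[
N(t,\eps)=\int_\R h^2p\,dr,\qquad N(t,0)=\Ex\big|\Ex[f\mid X_t]\big|^2,\qquad I(t,\eps)=\int_\R(\partial_rh)^2p\,dr .
\]

\begin{lemma}\label{lem:info}
With this notation the following hold.
\begin{enumerate}
\item For every $t$, we have $N(t,\eps)\to N(t,0)$ as $\eps\to0$, and for every $\eps_0>0$
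\begin{equation}\label{eq:debruijn}
2\int_0^{\eps_0}\eps\, I(t,\eps)\,d\eps\le N(t,0)-N(t,\eps_0).
\end{equation}
\item If $|f|\le1$, then $N(\cdot,\eps)$ is absolutely continuous for each $\eps>0$, and for a.e.\ $t$
\begin{equation}\label{eq:dtN}
|\partial_tN(t,\eps)|^2\le4\,I(t,\eps)\,\Ex\Var(\dot X_t\mid Y_t).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (ii). Let $k=\Ex[f\dot X_t\gamma_\eps(r-X_t)]$, so that $\partial_tp=-\partial_rj$ and $\partial_tq=-\partial_rk$. Since $|h|\le1$, the derivative $\partial_t(q^2/p)=2h\,\partial_tq-h^2\partial_tp$ is bounded by $3\,\Ex|\dot X_t\gamma_\eps'(r-X_t)|$, which is integrable in $(t,r)$. Hence $N(\cdot,\eps)$ is absolutely continuous. For a.e.\ $t$ the functions $j$ and $k$ vanish as $|r|\to\infty$, and integration by parts gives
\begin{equation}\label{eq:parts}
\partial_tN=2\int_\R\partial_rh\,(k-hj)\,dr .
\end{equation}
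Here $k-hj=p\,\Cov(f,\dot X_t\mid Y_t=r)$. Also $\partial_rh=-\eps^{-1}\Cov(f,Z\mid Y_t=r)$, so that $I\le\eps^{-2}$. The Cauchy--Schwarz inequality shows that the integral in \eqref{eq:parts} converges absolutely, and yields \eqref{eq:dtN}.

For (i), write $\Ex[f\mid X_t]=g(X_t)$. By independence of $Z$, we have $\Ex[f\mid Y_t]=\Ex[g(X_t)\mid Y_t]$. For every $\varphi\in C_b(\R)$,
\[
\|g(X_t)-\Ex[f\mid Y_t]\|_{L^2}\le\|g(X_t)-\varphi(Y_t)\|_{L^2}\xrightarrow{\eps\to0}\|g(X_t)-\varphi(X_t)\|_{L^2}.
\]
The right-hand side can be made arbitrarily small, so $N(t,\eps)\to N(t,0)$.

Next, $\partial_\eps p=\eps\partial_r^2p$ and $\partial_\eps q=\eps\partial_r^2q$. For bounded $f$ we may therefore repeat the computation \eqref{eq:parts} in the variable $\eps$, with $-\eps\partial_rp$ and $-\eps\partial_rq$ in place of $j$ and $k$. This gives $\partial_\eps N=-2\eps I$, and so \eqref{eq:debruijn} holds with equality. For general $f$ we truncate. Along the truncations $N$ converges and $\partial_rh$ converges pointwise, so Fatou's lemma gives \eqref{eq:debruijn}.
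\end{proof}

At a single scale, \eqref{eq:reg}, \eqref{eq:dtN}, and $I\le\eps^{-2}$ only show that $N$ changes by a bounded amount in time. The gain comes from \eqref{eq:debruijn}, which says that $\eps^2I$ is integrable over all logarithmic scales together.

\begin{theorem}[Non-crossing]\label{thm:nocross}
Let $\mu$ be a geodesic. For a.e.\ $\theta$, every optimal lift $X$ of $\hat\mu^\theta$ has the following properties.
\begin{enumerate}
\item For all $s,t\in(0,1)$ and every bounded random variable $f$ on the probability space of $X$,
\[
\Ex[f\mid X_s]=\Ex[f\mid X_t]\quad\text{almost surely.}
\]
That is, up to null sets, the $\sigma$-field generated by $X_t$ does not depend on $t\in(0,1)$.
\item The process $X$ has the same law on $C([0,1])$ as the quantile lift.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{1} By \eqref{eq:reg}, for every $L\in\mathbb N$
\[
\fint\frac1{L^2}\int_{e^{-L}}^1\frac{m_\theta(\tau,\eps)}{\eps^3}\,d\eps\,d\theta\le\frac{2}{\tau L}.
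\]
By Fatou's lemma, for a.e.\ $\theta$ and all rational $\tau\in(0,\frac12)$,
\begin{equation}\label{eq:goodtheta}
\liminf_{L\to\infty}\frac1{L^2}\int_{e^{-L}}^1\frac{m_\theta(\tau,\eps)}{\eps^3}\,d\eps=0 .
\end{equation}
This condition does not depend on the lift. Fix such a $\theta$ and an optimal lift $X$.

\step{2} Let $|f|\le1$ and $\tau\le s<t\le1-\tau$. By \eqref{eq:debruijn} we have $\int_0^1\eps I\,d\eps\le\frac12$ at every time. We integrate \eqref{eq:dtN} and apply the Cauchy--Schwarz inequality in time and scale:
\begin{align*}
\frac1L\int_{e^{-L}}^1|N(t,\eps)-N(s,\eps)|\frac{d\eps}{\eps}
&\le\frac2L\left(\int_s^t\!\!\int_0^1\eps I(t',\eps)\,d\eps\,dt'\right)^{1/2}\left(\int_{e^{-L}}^1\frac{m_\theta(\tau,\eps)}{\eps^3}\,d\eps\right)^{1/2}\\
&\le\left(\frac2{L^2}\int_{e^{-L}}^1\frac{m_\theta(\tau,\eps)}{\eps^3}\,d\eps\right)^{1/2}.
\end{align*}
By Lemma~\ref{lem:info}(i), the left-hand side tends to $|N(t,0)-N(s,0)|$ as $L\to\infty$. So \eqref{eq:goodtheta} gives $N(t,0)=N(s,0)$. The orthogonal projections $\Ex[\,\cdot\mid X_s]$ and $\Ex[\,\cdot\mid X_t]$ thus have the same quadratic form on a dense subspace of $L^2$, and are equal. This proves (i).

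\step{3} The mixture $\tilde X$ of $X$ and the quantile lift $Q$ is an optimal lift. By (i), for each $t\in(0,1)$ there is a Borel function $T_t$ with $\tilde X_t=T_t(\tilde X_{1/2})$ almost surely. Hence $X_t=T_t(X_{1/2})$ and $Q_t=T_t(Q_{1/2})$, with the same $T_t$. Since $X_{1/2}$ and $Q_{1/2}$ have the same law, the two processes have the same finite-dimensional distributions on $(0,1)$. Continuity of paths gives (ii).
\end{proof}

\section{Uniqueness and stability of geodesics}\label{sec:unique}

We now prove the main theorem, and then give a quantitative version of it for regular endpoints.

\subsection{Uniqueness}

\begin{theorem}[Uniqueness of geodesics]\label{thm:unique}
Let $\alpha,\beta\in\PP(\R^d)$.
\begin{enumerate}
\item If $\alpha$ or $\beta$ has no atoms, there is exactly one geodesic from $\alpha$ to $\beta$.
\item In general, two geodesics from $\alpha$ to $\beta$ which agree at some time $s\in(0,1)$ are equal. Consequently, the restriction of a geodesic to any interval $[s,t]\subsetneq[0,1]$ is, after reparametrization, the only geodesic between its endpoints.
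\item If $\alpha$ has no atoms, $\lsw^2(\alpha,\cdot)$ is strictly convex with respect to linear interpolation.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{1} Let $\mu,\nu$ be geodesics such that $\sigma=\frac12(\mu+\nu)$ satisfies
\begin{equation}\label{eq:flat}
\lsw^2(\sigma_0,\sigma_1)=\tfrac12\big(\A(\mu)+\A(\nu)\big).
\end{equation}
This holds in particular if $\mu$ and $\nu$ have the same endpoints. Let $X$ be the mixture of the quantile lifts of $\hat\mu^\theta$ and $\hat\nu^\theta$. Let $f=1$ on the first part of the mixture and $f=-1$ on the second.

The process $X$ is a lift of $\hat\sigma^\theta$, so its energy is at least $\act(\hat\sigma^\theta)$. By \eqref{eq:flat}, the average of its energy over $\theta$ equals $\lsw^2(\sigma_0,\sigma_1)\le\A(\sigma)$. Therefore $\sigma$ is a geodesic, and $X$ is optimal for a.e.\ $\theta$. So Theorem~\ref{thm:nocross} applies to $X$. Since $\Ex[f\varphi(X_t)]=\frac12\int\varphi\,d(\hat\mu_t^\theta-\hat\nu_t^\theta)$ for bounded Borel $\varphi$, we have for every $t\in[0,1]$
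\begin{equation}\label{eq:label}
\hat\mu^\theta_t=\hat\nu^\theta_t\quad\Longleftrightarrow\quad\Ex[f\mid X_t]=0 .
\end{equation}

\step{2} Suppose that $\mu_s=\nu_s$ for some $s\in(0,1)$. By \eqref{eq:label} and Theorem~\ref{thm:nocross}(i), $\hat\mu_t^\theta=\hat\nu_t^\theta$ for all $t\in(0,1)$ and a.e.\ $\theta$. Thus $SW(\mu_t,\nu_t)=0$, which proves the first claim in (ii). For the second, replace the arc over $[s,t]$ by any geodesic between its ends. The result is a geodesic which agrees with the original one at the times $s$ and $t$, and one of these lies in $(0,1)$.

\step{3} Suppose instead that $\mu_0=\nu_0=\alpha$ has no atoms. By Lemma~\ref{lem:atoms}, for a.e.\ $\theta$ the distribution function $F$ of $\hat\alpha^\theta$ is continuous. The quantile lift $Q$ of $\hat\sigma^\theta$ then satisfies $F(Q_0(u))=u$ for a.e.\ $u$, so each $Q_t$ is a Borel function of $Q_0$. By Theorem~\ref{thm:nocross}(ii), $X_t$ is the same function of $X_0$. Hence
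\[
\Ex[f\mid X_t]=\Ex\big[\Ex[f\mid X_0]\bigm|X_t\big]=0\qquad\text{for all }t\in[0,1],
\]
and $\mu=\nu$ by \eqref{eq:label}. Together with time reversal, this proves (i).

Finally, suppose that $\lsw^2(\alpha,\frac12(\beta+\beta'))=\frac12\lsw^2(\alpha,\beta)+\frac12\lsw^2(\alpha,\beta')$. Then the geodesics from $\alpha$ to $\beta$ and to $\beta'$ satisfy \eqref{eq:flat}. By the argument just given they coincide, so $\beta=\beta'$. With Lemma~\ref{lem:convex}, this proves (iii).
\end{proof}

\begin{corollary}[Continuous dependence]\label{cor:cont}
Suppose that the geodesic $\mu$ from $\mu_0$ to $\mu_1$ is unique. Let $\mu^n$ be geodesics with $W(\mu^n_i,\mu_i)\to0$ for $i=0,1$. Then $\sup_tW(\mu^n_t,\mu_t)\to0$.
\end{corollary}

\begin{proof}
We have $SW(\mu^n_s,\mu^n_t)\le|t-s|\,\lsw(\mu_0^n,\mu_1^n)$, and $\lsw(\mu_0^n,\mu_1^n)\to\lsw(\mu_0,\mu_1)$. Closed $SW$-balls are narrowly compact and $SW$ is narrowly lower semicontinuous~\cite[Propositions 2.1 and 2.3]{PS}. By the Ascoli--Arzel\`a theorem in the form~\cite[Proposition 3.3.1]{AGS}, every subsequence has a further subsequence converging narrowly at all times. The limit joins $\mu_0$ to $\mu_1$ and is $\lsw(\mu_0,\mu_1)$-Lipschitz for $SW$. It is therefore a geodesic, and equals $\mu$.

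By \eqref{eq:moment} the second moments converge too, so $W(\mu_t^n,\mu_t)\to0$ for each $t$. If $t_n\to t$, the uniform Lipschitz bound gives $\mu^n_{t_n}\to\mu_t$ in $SW$, hence in $W$. So the convergence is uniform.
\end{proof}

\begin{example}
Let $\alpha$ and $\beta$ be uniform on the segments $[-e_1,e_1]$ and $[-e_2,e_2]$. Every coupling is optimal for $W$, so there are infinitely many Wasserstein geodesics. There is only one $\lsw$-geodesic, and the geodesics between any approximations of $\alpha$ and $\beta$ in $W$ converge to it.

As a second example, consider the map which replaces a measure by the Gaussian with the same mean and covariance. It is $1$-Lipschitz for $W$ on the line, hence for $SW$, so it does not increase the action. By uniqueness, the geodesic between two nondegenerate Gaussians consists of Gaussians.
\end{example}

\begin{remark}
By Theorem~\ref{thm:unique}(iii), a barycenter functional $\sum_i\lambda_i\lsw^2(\alpha_i,\cdot)$ with positive weights has at most one minimizer if some $\alpha_i$ has no atoms. When both endpoints have atoms, our argument does not exclude that two geodesics put different weights on projected trajectories running from one atom to another. We do not know whether this can happen.
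\end{remark}

\subsection{A dimension-free stability estimate}
For $\rho,\tilde\rho\in\PP(\R)$ and $\alpha\in\PP(\R^d)$ let
\begin{equation}\label{def:fisher}
d_K(\rho,\tilde\rho)=\sup_{r\in\R}\big|(\rho-\tilde\rho)((-\infty,r])\big|,\qquad
\Fi(\alpha)=\fint\!\int_\R|\partial_r\log\hat\alpha^\theta|^2\,d\hat\alpha^\theta\,d\theta .
\end{equation}
The inner integral is $+\infty$ unless $\hat\alpha^\theta$ has an absolutely continuous density.

\begin{theorem}[Quantitative stability]\label{thm:quant}
Let $\mu$ be a geodesic with $\lsw(\mu_0,\mu_1),\,\Fi(\mu_0),\,\Fi(\mu_1)\le K$. Let $0<\delta\le\frac12$, and let $\nu$ be any geodesic with $\lsw(\mu_i,\nu_i)\le\delta$ for $i=0,1$. Then
\[
\fint\sup_{t\in[0,1]}d_K(\hat\mu_t^\theta,\hat\nu_t^\theta)\,d\theta\lesssim_K\frac1{\log^2(1/\delta)} .
\]
\end{theorem}

\begin{proof}
For $0<\eps\le\sqrt\delta$ define $p$ and $j$ by \eqref{def:pq} from an optimal lift $X$ of $\hat\mu^\theta$. Let $w=j/p$, and let $F(t,\cdot)$ be the distribution function of $p(t,\cdot)$. Define $\tilde p,\tilde\jmath,\tilde w,\tilde F$ in the same way from $\hat\nu^\theta$.

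\step{1} We first derive two integral bounds. The slices of $s\mapsto H_s\mu_i$ solve the continuity equation with velocity equal to minus the logarithmic derivative of the density. Convolution does not increase the Fisher information, so \eqref{eq:BB} gives $\lsw(\mu_i,G_\eps\mu_i)\le\sqrt K\eps^2/2$. Let $\sigma=\frac12(\mu+\nu)$. By Lemmas~\ref{lem:convex} and~\ref{lem:smooth}, $\lsw(G_\eps\mu_i,G_\eps\sigma_i)\le\delta$. The triangle inequality now shows that, with $C=C(K)$,
\begin{equation}\label{eq:almost}
\A(G_\eps\mu),\ \A(G_\eps\sigma)\ge\A(\mu)-C\delta,\qquad\A(\nu)\le\A(\mu)+C\delta .
\end{equation}
The slice of $G_\eps\sigma$ has density $\frac12(p+\tilde p)$ and flux $\frac12(j+\tilde\jmath)$, and
\[
\frac{(j+\tilde\jmath)^2}{p+\tilde p}=pw^2+\tilde p\tilde w^2-\frac{p\tilde p}{p+\tilde p}(w-\tilde w)^2 .
\]
By Jensen's inequality $\iint pw^2\le\act(\hat\mu^\theta)$, and similarly for $\nu$. Hence \eqref{eq:BB} and \eqref{eq:almost} give
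\begin{equation}\label{eq:D}
\fint D_\theta\,d\theta\lesssim_K\delta,\qquad\text{where } D_\theta=\int_0^1\!\!\int_\R\frac{p\tilde p}{p+\tilde p}(w-\tilde w)^2\,dr\,dt .
\end{equation}
By \eqref{eq:smooth} and \eqref{eq:almost}, we also have $\fint\int_0^1\Ex\Var(\dot X_t\mid X_t+\sqrt\delta Z)\,dt\,d\theta\lesssim_K\delta$. We apply \eqref{eq:debruijn} with $f=\dot X_t$, for which $h=w$, and with $\eps_0=\sqrt\delta$. It follows that there is $\eps\in[\sqrt\delta/2,\sqrt\delta]$ such that
\begin{equation}\label{eq:H1}
\fint\!\int_0^1\!\!\int_\R(\partial_rw)^2p\,dr\,dt\,d\theta\lesssim_K1 .
\end{equation}
We fix this $\eps$.

\step{2} Define $r_t(u)$ by $F(t,r_t(u))=u$, for $u\in(0,1)$. The density $p$ is positive and continuous, and $\partial_tF=-j$. The function $j$ and its $r$-derivatives are bounded by multiples of $\Ex|\dot X_t|$. So $t\mapsto r_t(u)$ is absolutely continuous, and
\[
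\dot r_t=w(t,r_t),\qquad\frac d{dt}\log p(t,r_t)=-\partial_rw(t,r_t).
\]
A density on the line is bounded by the square root of its Fisher information. Hence $P_\theta=\sup_rp(0,r)$ satisfies $\fint P_\theta^2\,d\theta\le K$. Together with \eqref{eq:H1}, this bounds $\sup_t\log^+p(t,r_t(u))$ in $L^2(d\theta\,du)$ by a constant depending only on $K$. Let
\[
U_\theta=\{u:\ p(t,r_t(u))\le\delta^{-1/8}\text{ for all }t\},\qquad b_\theta=1-|U_\theta| .
\]
By Chebyshev's inequality,
\begin{equation}\label{eq:bad}
\fint b_\theta\,d\theta\lesssim_K\log^{-2}(1/\delta).
\end{equation}

\step{3} Let $\Phi_t(u)=\tilde F(t,r_t(u))$. Then $\partial_t\Phi_t=\tilde p\,(w-\tilde w)$, evaluated at $(t,r_t(u))$. Since $p+\tilde p\le1/\eps$ and $\int\tilde p\,dr=1$, the Cauchy--Schwarz inequality gives
\[
\int_{U_\theta}\sup_t|\Phi_t-\Phi_0|\,du\le\iint_{\{p\le\delta^{-1/8}\}}p\tilde p\,|w-\tilde w|\,dr\,dt\le\big(D_\theta\,\delta^{-1/8}\eps^{-1}\big)^{1/2}.
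\]
At time $0$ we have $\int_0^1|\Phi_0(u)-u|\,du=\int|\tilde F-F|\,p\,dr\le P_\theta\,W(\hat\mu_0^\theta,\hat\nu_0^\theta)$. Using \eqref{eq:D}, we obtain
\begin{equation}\label{eq:e}
\fint e_\theta\,d\theta\lesssim_K\delta^{3/16},\qquad\text{where } e_\theta=\int_{U_\theta}\sup_t|\Phi_t(u)-u|\,du .
\end{equation}
Each $\Phi_t$ is nondecreasing with values in $[0,1]$. So if $|\Phi_t(u)-u|=2\kappa$ at one point, then $|\Phi_t(u)-u|\ge\kappa$ on an interval of length $\kappa$, and $\kappa(\kappa-b_\theta)\le e_\theta$. Therefore
\[
\sup_{t,r}|F-\tilde F|\le2b_\theta+2\sqrt{e_\theta}.
\]

\step{4} It remains to remove the smoothing. Let $R=\delta^{1/4}$, so that $\mathbb P(\eps|Z|>R)\le\delta^{1/2}$. The distribution function of $\hat\mu^\theta_t$ at $r$ lies between $F(t,r-R)-\delta^{1/2}$ and $F(t,r+R)+\delta^{1/2}$, and likewise for $\hat\nu^\theta_t$. By the definition of $U_\theta$, we have $F(t,r+R)-F(t,r-R)\le b_\theta+2\delta^{1/8}$. Hence
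\[
\sup_td_K(\hat\mu_t^\theta,\hat\nu_t^\theta)\le3b_\theta+2\sqrt{e_\theta}+4\delta^{1/8},
\]
and we conclude by \eqref{eq:bad} and \eqref{eq:e}.
\end{proof}

\begin{corollary}[Estimation from samples]\label{cor:samples}
Let $\mu$ be as in Theorem~\ref{thm:quant}, and assume also that $\fint\int|r|^5d\hat\mu_i^\theta\,d\theta\le K$ for $i=0,1$. Let $\nu_i$ be the empirical measure of $n\ge2$ independent samples of $\mu_i$. There is $C=C(K)$ such that, with probability at least $1-Cn^{-1/4}$, every geodesic $\nu$ from $\nu_0$ to $\nu_1$ satisfies
\[
\fint\sup_td_K(\hat\mu_t^\theta,\hat\nu_t^\theta)\,d\theta\le\frac C{\log^2n}.
\]
\end{corollary}

\begin{proof}
We use linear interpolation as in~\cite[Section 6]{PS}, after adding a background measure. Let $\lambda$ be the standard multivariate Student distribution with three degrees of freedom. In every dimension its slices have variance $3$ and the same density $g(r)\ge c(1+|r|)^{-4}$. For $\alpha\in\PP(\R^d)$ and $a\in(0,1)$, Lemma~\ref{lem:convex} and \eqref{eq:sandwich} give
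\[
\lsw^2\big(\alpha,(1-a)\alpha+a\lambda\big)\le a\,\lsw^2(\alpha,\lambda)\le2a\Big(\frac1d\int|x|^2d\alpha+3\Big).
\]
Let $F^\theta$ and $F_n^\theta$ be the distribution functions of the slices of $\mu_i$ and $\nu_i$. The segment from $(1-a)\mu_i+a\lambda$ to $(1-a)\nu_i+a\lambda$ has slices bounded below by $ag$, with flux $(1-a)(F^\theta-F^\theta_n)$. By \eqref{eq:BB}, its expected action is at most
\[
\fint\!\int_\R\frac{\Ex|F^\theta-F_n^\theta|^2}{ag}\,dr\,d\theta=\frac1{an}\fint\!\int_\R\frac{F^\theta(1-F^\theta)}{g}\,dr\,d\theta\lesssim_K\frac1{an}.
\]
The choice $a=n^{-1/2}$ gives $\Ex\,\lsw^2(\mu_i,\nu_i)\lesssim_Kn^{-1/2}$. Now apply Markov's inequality and Theorem~\ref{thm:quant} with $\delta=n^{-1/8}$. The cases $n<2^8$ are absorbed in $C$.
\end{proof}

\section{The sliced entropy and the heat flow}\label{sec:entropy}

In this section we use Gaussian variations with a time-dependent width to obtain a convex functional and its gradient flow. For $\rho\in\PP(\R)$ let $\Ent(\rho)=\int\rho\log\rho\,dr$, with value $+\infty$ if $\rho$ has no density. Define
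\begin{equation}\label{def:S}
\Se(\alpha)=\fint\Ent(\hat\alpha^\theta)\,d\theta .
\end{equation}
Recall that $\Ent(\rho)+\frac12\int r^2d\rho$ is bounded below and lower semicontinuous, and that $\Ent$ does not increase under convolution. Hence $\Se$ is lower semicontinuous and bounded below on bounded sets, and $\Se(G_\eps\alpha)\uparrow\Se(\alpha)$ as $\eps\downarrow0$.

We also need the standard regularization bound
\begin{equation}\label{eq:harnack}
\Se(G_\eps\beta)\le\Se(\alpha)+\frac{SW^2(\alpha,\beta)}{2\eps^2}.
\end{equation}
To see it, let $p$ be the density of a slice of $G_\eps\beta$. The variational formula for relative entropy gives
\[
\int\log p\;dN(y,\eps^2)\le\log(p*\gamma_\eps)(x)+\frac{|x-y|^2}{2\eps^2}.
\]
Integrate over an optimal coupling of $x\sim\hat\alpha^\theta$ and $y\sim\hat\beta^\theta$, use Gibbs' inequality $\int\log(p*\gamma_\eps)\,d\hat\alpha^\theta\le\Ent(\hat\alpha^\theta)$, and average over $\theta$.

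\begin{lemma}\label{lem:entact}
Let $\A(\mu)<\infty$ and let $\eps\ge0$ be Lipschitz. Then $S(t)=\Se(G_{\eps(t)}\mu_t)$ is locally absolutely continuous on $\{\eps>0\}$, the function $\eps S'$ is square integrable there, and
\begin{equation}\label{eq:entact}
\A(G_\eps\mu)+\int_{\{\eps>0\}}(\eps^2)'S'+\eps^2S'^2\,dt\le\A(\mu).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=Y^\theta$ be as in Lemma~\ref{lem:smooth}. Where $\eps>0$, the density $p_t$ of $Y_t$ satisfies $\partial_r\log p_t=-\eps^{-1}\Ex[Z\mid Y_t=r]$, so its Fisher information is at most $\eps^{-2}$. The velocity of the curve $p_t$ is $\Ex[\dot Y_t\mid Y_t=r]$. By the chain rule for the entropy~\cite[Sections 10.1.2 and 10.4]{AGS}, the function $S_\theta(t)=\Ent(p_t)$ is locally absolutely continuous, and its derivative is the $L^2(p_t)$ inner product of these two fields:
\[
\eps S_\theta'=-\Ex\big[\Ex[\dot Y_t\mid Y_t]\,\Ex[Z\mid Y_t]\big].
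\]
In particular $|\eps S'_\theta|\le\|\dot Y_t\|_{L^2}$, so $S$ is locally absolutely continuous with $S'=\fint S_\theta'\,d\theta$. Since $\Ex[\dot Y_tZ]=\eps'$,
\[
(\eps'+\eps S'_\theta)^2=\big(\Ex\Cov(\dot Y_t,Z\mid Y_t)\big)^2\le\Ex\Var(\dot Y_t\mid Y_t).
\]
We insert this in \eqref{eq:smooth}, apply Jensen's inequality in $\theta$, and use that $\eps'=0$ a.e.\ on $\{\eps=0\}$.
\end{proof}

\begin{theorem}[Heat flow and convexity of the sliced entropy]\label{thm:entropy}
The following hold.
\begin{enumerate}
\item For all $\alpha,\beta\in\PP(\R^d)$ and $s>0$,
\begin{equation}\label{eq:EVI}
\lsw^2(\alpha,H_s\beta)+2s\,\Se(H_s\beta)\le\lsw^2(\alpha,\beta)+2s\,\Se(\alpha).
\end{equation}
\item Along every geodesic $\mu$, the function $t\mapsto e^{-\Se(\mu_t)}$ is concave on $[0,1]$, with $e^{-\infty}=0$. In particular $\Se(\mu_t)$ is convex in $t$, and $\Se(\mu_t)\le\Se(\mu_0)-\log(1-t)$ for $t<1$.
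\end{enumerate}
\end{theorem}

\begin{proof}
\step{1} We prove (i), assuming as we may that $\Se(\alpha)<\infty$. Let $\mu$ be a geodesic from $\alpha$ to $\beta$, of length $\ell$. For $b\in(0,1)$ define the Lipschitz function $\eps$ by
\[
\eps^2(t)=2s\int_0^t\min\{t'/b,1\}\,dt' .
\]
On $(0,b]$ we have $\eps^2=st^2/b$. There $S$ is bounded below, and \eqref{eq:harnack} gives $S(t)\le\Se(\alpha)+b\ell^2/(2s)$. Integrating by parts,
\[
\int_0^1(\eps^2)'S'\,dt=2s\Big(S(1)-\frac1b\int_0^bS\,dt\Big)\ge2s\big(\Se(H_s\beta)-\Se(\alpha)\big)-b\ell^2 .
\]
The curve $G_\eps\mu$ joins $\alpha$ to $H_{s(1-b/2)}\beta$. So \eqref{eq:EVI} follows from \eqref{eq:entact} as $b\to0$.

\step{2} We prove concavity on $(0,1)$. Let $\chi$ be Lipschitz, positive on $(0,1)$, and zero at both ends. Set $S_\lambda(t)=\Se(G_{\lambda\chi(t)}\mu_t)$, which increases to $S_0(t)=\Se(\mu_t)$ as $\lambda\downarrow0$. By \eqref{eq:entact} and the minimality of $\mu$,
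\[
\int_0^1(\chi'+\chi S_\lambda')^2\,dt\le\int_0^1\chi'^2\,dt .
\]
So $\chi S_\lambda'$ is bounded in $L^2$. Either $S_0\equiv+\infty$ on $(0,1)$, and concavity is trivial, or $S_0\in H^1_{\rm loc}(0,1)$ and $\chi S'_\lambda\rightharpoonup\chi S_0'$. In the second case, weak lower semicontinuity gives
\begin{equation}\label{eq:test}
\int_0^1\zeta'S_0'+\zeta S_0'^2\,dt\le0
\end{equation}
for $\zeta=\chi^2$. Given a nonnegative $\zeta\in C_c^\infty(0,1)$, take $\chi^2=\zeta+\kappa t^2(1-t)^2$ and let $\kappa\to0$. This proves \eqref{eq:test} for such $\zeta$, and by density for all nonnegative compactly supported $\zeta\in H^1$. Replacing $\zeta$ by $\zeta e^{-S_0}$, we get $\int\zeta'(e^{-S_0})'\,dt\ge0$, which is the desired concavity.

\step{3} It remains to treat the endpoints. Let $\ell=\lsw(\mu_0,\mu_1)$ and $0<t<1$. Lemma~\ref{lem:smooth} with an affine $\eps$ gives $\lsw^2(H_s\mu_t,\mu_1)\le(1-t)^2\ell^2+2s$. Combining this with \eqref{eq:EVI},
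\[
\ell^2\le\frac{\lsw^2(\mu_0,H_s\mu_t)}{t}+\frac{\lsw^2(H_s\mu_t,\mu_1)}{1-t}\le\ell^2+\frac{2s}{t}\big(\Se(\mu_0)-\Se(H_s\mu_t)\big)+\frac{2s}{1-t}.
\]
Dividing by $s$ and letting $s\to0$ yields $\Se(\mu_t)\le\Se(\mu_0)+t/(1-t)$. Hence $\liminf_{t\to0}e^{-\Se(\mu_t)}\ge e^{-\Se(\mu_0)}$, and likewise at $t=1$. So concavity extends to $[0,1]$.
\end{proof}

\begin{remark}
By the semigroup property and lower semicontinuity, \eqref{eq:EVI} gives
\[
\frac12\frac{d^+}{ds}\lsw^2(\alpha,H_s\beta)\le\Se(\alpha)-\Se(H_s\beta).
\]
Thus the heat flow is the gradient flow of $\Se$ in the EVI sense, from every initial measure. Such flows are unique~\cite{MS}. The exponent in (ii) cannot be increased, because $e^{-\Se(\mu_t)}$ is affine along dilations.
\end{remark}

\section{Comparisons with Wasserstein geodesics}\label{sec:compare}

If two particles move in $\R^d$ and the segment between them turns, their projections cross for an open set of directions. By Theorem~\ref{thm:nocross} this is not optimal. In this section we draw three consequences.

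\subsection{Rigidity of the comparison with the Wasserstein distance}

\begin{theorem}[Equality cases]\label{thm:rigid}
For $\alpha,\beta\in\PP(\R^d)$ the following are equivalent.
\begin{enumerate}
\item $\lsw(\alpha,\beta)=W(\alpha,\beta)/\sqrt d$.
\item $SW(\alpha,\beta)=W(\alpha,\beta)/\sqrt d$.
\item One of the measures is the image of the other under $x\mapsto\lambda x+b$ for some $\lambda\ge0$ and $b\in\R^d$, or the two measures are supported on parallel lines.
\end{enumerate}
\end{theorem}

The equivalence of (ii) and (iii) is elementary. The content of the theorem is that (i) implies (ii).

\begin{proof}
Let $(\xi_0,\xi_1)$ be a $W$-optimal coupling, let $\xi_t=(1-t)\xi_0+t\xi_1$, and let $\mu_t$ be the law of $\xi_t$. The process $\theta\cdot\xi_t$ is a lift of $\hat\mu^\theta$, and the average of its energy is $W^2(\alpha,\beta)/d$. If (i) holds, then $\mu$ is a geodesic and these lifts are optimal for a.e.\ $\theta$. By Theorem~\ref{thm:nocross}(ii), $(\theta\cdot\xi_0,\theta\cdot\xi_1)$ is the monotone coupling, which gives (ii). The converse follows from \eqref{eq:sandwich}.

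Assume (ii). Then the projected coupling is optimal, hence monotone, for a.e.\ $\theta$. So any two points $(x,y),(x',y')$ in the support of the coupling satisfy $(\theta\cdot(x-x'))(\theta\cdot(y-y'))\ge0$ for all $\theta$. This means that $x-x'$ and $y-y'$ are nonnegative multiples of one vector. Writing $z=x+y$, we get $x-x'=c(z,z')(z-z')$ with $c(z,z')\in[0,1]$.

If all the points $z$ lie on a line, then $\alpha$ and $\beta$ are supported on lines parallel to it. Otherwise, fix three of them which are not collinear. By linear independence, $c$ takes a single value on the three sides of any nondegenerate triangle. Every other $z$ forms such a triangle with one side of the fixed one. Hence $x=cz+b$ and $y=(1-c)z-b$ with constant $c$ and $b$, which gives (iii).

Finally, under (iii) there is a coupling all of whose projections are monotone. Hence $SW^2\ge W^2/d$, and (ii) follows.
\end{proof}

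\subsection{Atoms along geodesics}
For an atom $x$ of $\alpha$, let
\[
J(\alpha,x,\theta)=\big(\alpha(\{y:\theta\cdot y<\theta\cdot x\}),\ \alpha(\{y:\theta\cdot y\le\theta\cdot x\})\big)\subset(0,1)
\]
be its quantile interval in direction $\theta$.

\begin{theorem}[Persistence of atoms]\label{thm:atoms}
Let $\mu$ be a geodesic, and suppose that $\mu_s$ has an atom of mass $m$ for some $s\in(0,1)$. Then there are atoms $x$ of $\mu_0$ and $y$ of $\mu_1$ such that
\[
|J(\mu_0,x,\theta)\cap J(\mu_1,y,\theta)|\ge m\qquad\text{for a.e. }\theta .
\]
\end{theorem}

\begin{proof}
Call an atom \emph{heavy} if its mass is at least $m$. Let $k$ be the number of heavy atoms of $\mu_s$, and let $\bar m$ be their total mass. Let $\Theta$ be the set of directions, of full measure, for which $\act(\hat\mu^\theta)<\infty$, Theorem~\ref{thm:nocross} holds, and Lemma~\ref{lem:atoms} holds for $\mu_s$.

Fix $\theta\in\Theta$. The atoms of $\hat\mu^\theta_t$ correspond to the atoms of the $\sigma$-field generated by the quantile lift $Q_t$. By Theorem~\ref{thm:nocross}(i), they occupy the same quantile intervals for all $t\in(0,1)$. So $\hat\mu_t^\theta$ has exactly $k$ heavy atoms $c_1(t,\theta)<\dots<c_k(t,\theta)$, of total mass $\bar m$. Each $c_i$ is the value of $Q_t$ on a fixed interval $J_i(\theta)$. As $t\mapsto Q_t$ is continuous in $L^2$, the function $c_i(\cdot,\theta)$ extends continuously to $[0,1]$, and $Q_t=c_i(t,\theta)$ on $J_i(\theta)$ also for $t=0,1$.

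For any $t\in(0,1)$, choose $\theta\in\Theta$ for which Lemma~\ref{lem:atoms} holds for $\mu_t$. It follows that the set $A_t$ of heavy atoms of $\mu_t$ has $k$ elements and mass $\bar m$. Now let $\theta\in\Theta$ be arbitrary. Projection maps $A_t$ into $\{c_i(t,\theta)\}_i$. It is onto, since both sets have mass $\bar m$, and therefore it is a bijection.

Fix $\theta_0\in\Theta$, and label $A_t=\{z_i(t)\}_i$ so that $\theta_0\cdot z_i(t)=c_i(t,\theta_0)$. If $t_n\to t\in(0,1)$, the points $z_i(t_n)$ are bounded by tightness, and their limit points lie in $A_t$ by narrow continuity. Their projections on $\theta_0$ converge to $c_i(t,\theta_0)$, so $z_i$ is continuous. For each $\theta\in\Theta$, the continuous function $\theta\cdot z_1(t)$ must then follow a single one of the disjoint curves $c_i(\cdot,\theta)$, say the one with index $i(\theta)$.

Since $\Theta$ contains a basis of $\R^d$, the path $z_1$ has limits $x$ and $y$ at times $0$ and $1$. By narrow continuity they are atoms of $\mu_0$ and $\mu_1$. Both $J(\mu_0,x,\theta)$ and $J(\mu_1,y,\theta)$ contain $J_{i(\theta)}(\theta)$, which has length at least $m$.
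\end{proof}

\begin{corollary}[Point clouds dissolve]\label{cor:clouds}
Let $n\ge2$, and let $\mu_0=\frac1n\sum_i\delta_{x_i}$ and $\mu_1=\frac1n\sum_k\delta_{y_k}$ each have $n$ distinct atoms. Assume that no three of the $x_i$ are collinear, and that no $x_i-x_j$ with $i\ne j$ is parallel to any $y_k-y_l$ with $k\ne l$. Then along every geodesic from $\mu_0$ to $\mu_1$, the measure $\mu_t$ has no atoms for $0<t<1$.
\end{corollary}

\begin{proof}
Otherwise, by Theorem~\ref{thm:atoms}, there are $i$ and $k$ such that $\theta\cdot x_i$ and $\theta\cdot y_k$ have the same rank in their respective projected clouds for a.e.\ $\theta$. Take $j\ne i$. By assumption there is a direction orthogonal to $x_i-x_j$, but to none of the other vectors $x_i-x_{j'}$, $j'\neq i$, and to none of the vectors $y_k-y_l$, $l\ne k$. Near this direction the rank of $y_k$ is constant, while the rank of $x_i$ takes two different values on open sets. This is a contradiction.
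\end{proof}

\subsection{Supports of geodesics}
Park and Slep\v{c}ev ask in~\cite[Remark 4.7]{PS} whether a geodesic between measures supported in the closed unit ball stays supported in that ball. It need not.

\begin{theorem}[Geodesics can leave the ball]\label{thm:ball}
For every $d\ge2$ there are probability measures $\mu_0,\mu_1$ with smooth densities, compactly supported in the open unit ball, whose unique geodesic satisfies $\mu_{1/2}(\{|x|>1\})>0$.
\end{theorem}

\begin{proof}
Let $\alpha=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $\beta=\frac12(\delta_{e_2}+\delta_{-e_2})$. Then $W^2(\alpha,\beta)=2$, and Theorem~\ref{thm:rigid} gives $d\,\lsw^2(\alpha,\beta)<2$. Let $\alpha_r,\beta_r$ be the convolutions of $\alpha,\beta$ with a smooth radial probability density supported in $\overline B(0,r)$. Let $\sigma$ be the geodesic between them. It is unique by Theorem~\ref{thm:unique}, and hence invariant under all coordinate reflections. By \eqref{eq:moment},
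\[
\lim_{r\to0}\int|x|^2\,d\sigma_{1/2}=1-\frac d4\,\lsw^2(\alpha,\beta)>\frac12 .
\]
Set $b_1=b_2=\frac12+r$, and $b_k=r$ for $k\ge3$. The maximum of $|x|^2$ on the box $\prod_k[-b_k,b_k]$ tends to $\frac12$ as $r\to0$. So for small $r$ the measure $\sigma_{1/2}$ is not supported in this box. By symmetry, it charges $\{x_k>b_k\}$ for some $k$.

If $k\ge3$, both endpoints are supported in $\{x_k\le b_k\}$. If $k=1$, translate $\beta_r$ by $e_1$. Both endpoints are then supported in $\{x_1\le1+r\}$. By Lemma~\ref{lem:moments} the midpoint is translated by $e_1/2$, so it charges $\{x_1>1+r\}$. If $k=2$, translate $\alpha_r$ by $e_2$ instead.

In each case we obtain endpoints supported in a half-space $\{x_k\le c\}$ whose midpoint charges $\{x_k>c+\kappa\}$ for some $\kappa>0$. For large $R$, the open ball with center $(c+\kappa-R)e_k$ and radius $R$ contains both supports, and its closure lies in $\{x_k\le c+\kappa\}$. A translation and a dilation take this ball to the unit ball, and take geodesics to geodesics.
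\end{proof}

\begin{thebibliography}{99}

\bibitem{Amb} L.~Ambrosio, \emph{Transport equation and Cauchy problem for BV vector fields}, Invent. Math. 158 (2004), 227--260.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{BM} A.~Baradat and L.~Monsaingeon, \emph{Small noise limit and convexity for generalized incompressible flows, Schr\"odinger problems, and optimal transport}, Arch. Ration. Mech. Anal. 235 (2020); arXiv:1810.12036.

\bibitem{BayGuo} E.~Bayraktar and G.~Guo, \emph{Strong equivalence between metrics of Wasserstein type}, Electron. Commun. Probab. 26 (2021), 1--13.

\bibitem{Bonet} C.~Bonet, N.~Courty, F.~Septier, and L.~Drumetz, \emph{Efficient gradient flows in sliced-Wasserstein space}, Trans. Mach. Learn. Res. (2022).

\bibitem{Bon13} N.~Bonnotte, \emph{Unidimensional and evolution methods for optimal transportation}, PhD thesis, Universit\'e Paris-Sud, 2013.

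\bibitem{Bre91} Y.~Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44 (1991), 375--417.

\bibitem{Bre99} Y.~Brenier, \emph{Minimal geodesics on groups of volume-preserving maps and generalized solutions of the Euler equations}, Comm. Pure Appl. Math. 52 (1999), 411--452.

\bibitem{CFMW} G.~Carlier, A.~Figalli, Q.~M\'erigot, and Y.~Wang, \emph{Sharp comparisons between sliced and standard $1$-Wasserstein distances}, arXiv:2510.16465.

\bibitem{CL} L.-P.~Chaintron and D.~Lacker, \emph{Geodesic convexity and strengthened functional inequalities in submanifolds of Wasserstein space}, arXiv:2508.13698.

\bibitem{CS} G.~Cozzi and F.~Santambrogio, \emph{$\lambda$-geodesic convexity of the squared sliced-Wasserstein distance}, arXiv:2610.20972.

\bibitem{DS} S.~Daneri and G.~Savar\'e, \emph{Eulerian calculus for the displacement convexity in the Wasserstein distance}, SIAM J. Math. Anal. 40 (2008), 1104--1122.

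\bibitem{DL} R.~J.~DiPerna and P.-L.~Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math. 98 (1989), 511--547.

\bibitem{EKS} M.~Erbar, K.~Kuwada, and K.-T.~Sturm, \emph{On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces}, Invent. Math. 201 (2015), 993--1071.

\bibitem{Hop} J.~S.~Hopper, \emph{Sliced Wasserstein geodesics and equivalence of metrics}, arXiv:2407.07219.

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer, and F.~Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal. 29 (1998), 1--17.

\bibitem{KT} J.~Kitagawa and A.~Takatsu, \emph{Sliced optimal transport: is it a suitable replacement?}, arXiv:2311.15874.

\bibitem{Lav} H.~Lavenant, \emph{Time-convexity of the entropy in the multiphasic formulation of the incompressible Euler equation}, Calc. Var. Partial Differential Equations 56 (2017); arXiv:1701.06391.

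\bibitem{Lis} S.~Lisini, \emph{Characterization of absolutely continuous curves in Wasserstein spaces}, Calc. Var. Partial Differential Equations 28 (2007), 85--120.

\bibitem{McC97} R.~J.~McCann, \emph{A convexity principle for interacting gases}, Adv. Math. 128 (1997), 153--179.

\bibitem{MS} M.~Muratori and G.~Savar\'e, \emph{Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties}, J. Funct. Anal. 278 (2020), 108347.

\bibitem{PS} S.~Park and D.~Slep\v{c}ev, \emph{Geometry and analytic properties of the sliced Wasserstein space}, J. Funct. Anal. (2025); arXiv:2311.05134.

\bibitem{RPDB} J.~Rabin, G.~Peyr\'e, J.~Delon, and M.~Bernot, \emph{Wasserstein barycenter and its application to texture mixing}, in Scale Space and Variational Methods in Computer Vision, Springer, 2012, 435--446.

\bibitem{San18} F.~Santambrogio, \emph{Regularity via duality in calculus of variations and degenerate elliptic PDEs}, J. Math. Anal. Appl. 457 (2018), 1649--1674.

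\bibitem{Stam} A.~J.~Stam, \emph{Some inequalities satisfied by the quantities of information of Fisher and Shannon}, Information and Control 2 (1959), 101--112.

\bibitem{Zig} A.~Zighem, \emph{Sharp comparisons of Wasserstein distances with their sliced variants}, arXiv:2612.02888.

\end{thebibliography}

\end{document}
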